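# The mixing threshold of the mixed auto-exponential dynamics with a small atom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of convergence of the mixed auto-exponential dynamics of Hardouin and Crivelli, when the rates are linear and the indicators of zeros do not interact. This chain is ergodic on every finite lattice. We introduce an explicit ratio $\kappa$ of its parameters. If $\kappa\le1$, the neighbourhoods have bounded size and the probability of a zero is bounded below, then the mixing time on $n$ sites is $O(\ln n)$. Our main result is that the constant 1 cannot be increased. For every $\kappa>1$ and every sufficiently small atom at zero, the four nearest neighbours dynamics needs a time at least $\exp(c\sqrt n)$ along a sequence of two-dimensional tori.

**Keywords:** mixed-state variable, auto-exponential model, mixing time, phase transition, chessboard estimate

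## 1 Introduction

Mixed-state models describe records, such as rainfall, in which exact zeros occur among continuous values. Hardouin and Yao ([13]) extended the auto-models of Besag ([1]) to such records, and Hardouin and Crivelli ([12]) made them evolve in time, following [11]. Proposition 2 of [12] states that the mixed auto-exponential dynamics is ergodic on any finite set of sites, whatever the strength of the interactions. Lattices are large in applications and series are short. We therefore ask how far this result can be made uniform in the size of the lattice.

Some restriction is to be expected. For infinitely strong interactions, the non null sites of the spatial model form a hard-core gas, which has a phase transition ([7]) and can mix slowly ([16]). On the other hand, the continuous hard-core model of Gamarnik and Ramanan ([10]) has no transition on regular trees. A mixed state space lies between these two cases. To our knowledge, no threshold has been located for the mixed auto-exponential model. We locate it on the square lattice in the limit of a small atom, for linear rates and without interaction between the indicators of zeros.

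In section 2 we define the ratio $\kappa$ and prove fast mixing for $\kappa\le1$ by a short coupling argument. Section 3 states the main result: any fixed $\kappa>1$ gives exponentially slow mixing on suitable tori, once the atom is small enough.

The logarithms of the observations behave like a two-dimensional interface in an exponential potential. Renormalization arguments ([5]) predict that fluctuations displace the transition of such an interface unless it is stiff enough. Thus we need explicit constants. Variance bounds of the right order are known for a large class of even convex potentials ([15]), but with unspecified constants. Section 4 obtains the estimates we need, and section 5 applies them. The only numerical input, apart from elementary arithmetic, is a list of fifteen values of the Gamma function.

## 2 Mixed auto-exponential modelling

### 2.1 Mixed exponential variables

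Let $E=\{0\}\cup(0,\infty)$ and $\delta^*(y)=\mathbf 1_{y>0}$. For $\lambda,w>0$, let $\mathcal M(\lambda,w)$ be the law on $E$ proportional to $e^{-\lambda y}(w\delta_0+dy)$. It gives mass $\lambda w/(1+\lambda w)$ to zero. If $\xi$ is a standard exponential variable, it is the law of
$$h(\lambda,\xi)=\lambda^{-1}\big(\xi-\ln(1+\lambda w)\big)_+ .$$
We compare values in the logarithmic distance of Thompson ([18]), after a shift by $w$.

**Lemma 1** *Let $\gamma>0$. On the set where $\lambda w/(1+\lambda w)\ge\gamma$, the function $\ln(h(\lambda,\xi)+w)$ is Lipschitz in $\ln\lambda$, with constant $1-\gamma^2/(1+\xi)$.*

Proof: Put $x=\lambda w$. Where $h>0$, the derivative is
$$-1+\frac{x^2/(1+x)}{\xi+x-\ln(1+x)} .$$
The denominator lies between $x$ and $(1+x)(1+\xi)$, so the fraction lies between $\gamma^2/(1+\xi)$ and 1. Where $h=0$ the function is constant. ∎

### 2.2 The dynamics and a condition for fast mixing

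Let $S$ be a set of $n$ sites, with past neighbourhoods $\partial i^-$ and instantaneous neighbourhoods $\partial i$. The chain $X$ on $E^S$ has a transition $P(x,\cdot)$ whose density with respect to $(\delta_0+dy)^{\otimes S}$ is proportional to $\exp Q(y\mid x)$, where
$$Q(y\mid x)=\sum_{i\in S}\{a_i\delta^*(y_i)-b_i(x)y_i\}+\sum_{\{i,j\}}e_{ij}y_iy_j,\qquad b_i(x)=b_i+\sum_{l\in\partial i^-}\varepsilon_{li}x_l, \tag{1}$$
with $b_i>0$, $\varepsilon_{li}\ge0$ and $e_{ij}\le0$. This is the example of section 3 of [12] with $\alpha_{li}=c_{ij}=0$.

Put $w_i=e^{-a_i}$. The local conditional law at $i$ is $\mathcal M\big(b_i(x)+\sum_j|e_{ij}|y_j,\ w_i\big)$. We define
$$\kappa=\max_{i\in S}\frac1{b_i}\Big(\sum_{l\in\partial i^-}\varepsilon_{li}w_l+\sum_{j\in\partial i}|e_{ij}|w_j\Big).$$

Let $\Delta\ge1$ bound all the $|\partial i^-|+|\partial i|$, and let $\gamma>0$ be a lower bound for all the $b_iw_i/(1+b_iw_i)$. From any state, the chain jumps to the null configuration with probability at least $\gamma^n$. It thus has a unique invariant law $\Pi$. We set $d(t)=\sup_x\|P^t(x,\cdot)-\Pi\|_{TV}$. The mixing time is the first $t$ with $d(t)\le1/4$.

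**Proposition 1** *If $\kappa\le1$, then $d(t)\le Cne^{-ct}$, where $C,c>0$ depend only on $\Delta$ and $\gamma$.*

Proof: For two configurations put $D_i=|\ln(y_i+w_i)-\ln(y_i'+w_i)|$. Since $\kappa\le1$, the conditional rate at $i$ can be written
$$\tilde b_i+\sum_l\varepsilon_{li}(x_l+w_l)+\sum_j|e_{ij}|(y_j+w_j),\qquad \tilde b_i\ge0 .$$
Its logarithm therefore changes by at most the largest $D$ among the neighbours of $i$.

Choose $p\ge1$ with $\Delta\,\mathbf E(1-\gamma^2/(1+\xi))^p\le1/2$. Suppose that $X(t)$ and $X'(t)$ are coupled with $\mathbf ED_l^p\le M$ for all $l$. Run systematic Gibbs samplers for $P(X(t),\cdot)$ and $P(X'(t),\cdot)$, both from the null configuration and with the same variables $\xi$. By Lemma 1 and induction, every updated site satisfies $\mathbf ED_i^p\le M/2$.

At each sweep the pair of samplers returns to $(0,0)$ with probability at least $\gamma^n$, so it converges in law. By Fatou's lemma, the limit is a coupling at time $t+1$ with $\mathbf ED_i^p\le M/2$. At time 1 we may take $M=2\mathbf E\ln^p(1+\xi/\gamma)$ for any initial states, because $X_i(1)$ is stochastically smaller than $\xi/b_i$.

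Finally, the derivative of the transition density with respect to $\ln b_i(x)$ has $L^1$ norm at most $2b_i(x)\mathbf E[y_i\mid x]\le2$. Hence
$$\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le\sum_i|\ln b_i(x)-\ln b_i(x')|\le\sum_i\max_{l\in\partial i^-}D_l .$$
We apply this to the last step and take expectations. ∎

## 3 An example on the square lattice

### 3.1 The lower bound

Let $S=S_L$ be the quotient of $\mathbb Z^2$ by the translations $(L,L)$ and $(L,-L)$. In (1) we take $e_{ij}=0$, $b_i=b$, $w_i=w$, and $\varepsilon_{li}=\varepsilon$ for the four nearest neighbours $l$ of $i$. Then $n=2L^2$ and
$$\kappa=4\varepsilon w/b .$$
An isolated site would vanish with probability $bw/(1+bw)$, so $bw$ measures the size of the atom.

**Proposition 2** *For every $\kappa>1$ there exist $\rho_\kappa>0$ and an integer $\ell$ with the following property. If $4\varepsilon w/b=\kappa$ and $0<bw\le\rho_\kappa$, then for all sufficiently large multiples $L$ of $\ell$,*
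$$d(t)\ge\tfrac12-t\,e^{-L/\ell}\qquad\text{for all }t\ge1 .$$

Thus Proposition 1 becomes false if 1 is replaced by any larger constant, already for this homogeneous model. As $bw\to0$, the infimum of the values of $\varepsilon$ at which logarithmic mixing fails is equivalent to $b/(4w)$. We do not determine this value for a fixed atom.

Some bound on $bw$ is necessary. With common variables $\xi$, two copies can differ at a site only if they differed at a neighbour and $\xi>\ln(1+bw)$. This gives $d(t)\le n(4/(1+bw))^t$, which is fast mixing for every $\kappa$ when $bw>3$.

### 3.2 The associated Markov field

Multiplying the observations by $\sqrt\varepsilon$ preserves $\kappa$ and $bw$. We assume from now on that $\varepsilon=1$ and $b=4w/\kappa$. A small atom then means a small $w$.

The graph $S$ is bipartite. We call $J$ the class of the origin and $I$ the other class, and the letters $j$ and $i$ denote their respective sites. Each class has $N=L^2$ sites, and there are $4N$ edges $ij$. From now on $\partial i$ is the set of the four neighbours of $i$. Consider the mixed auto-exponential field
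$$\mu(dy)=Z^{-1}e^{-\mathcal E(y)}(w\delta_0+dy)^{\otimes S},\qquad \mathcal E(y)=\sum_{ij}\Big\{y_iy_j+\frac w\kappa(y_i+y_j)\Big\}. \tag{2}$$
The dynamics draws each class from its conditional law under $\mu$, given the previous values of the other class. Therefore $\Pi=\mu_I\otimes\mu_J$, the product of the two marginals. In the stationary regime, both $(X_J(t),X_I(t+1))$ and $(X_I(t),X_J(t+1))$ have law $\mu$.

We shall use the following known results.

[T1] For a probability density proportional to $e^{-\Phi}$ on $\mathbb R^k$, with $\Phi$ convex, we have $\mathbf E\Phi\le\min\Phi+k$ and $\operatorname{Var}\Phi\le k$. The second bound is due to Nguyen and to Wang; see [8]. Any linear form $F$ satisfies $\mathbf P(|F|>x)\le C\exp(-cx/\mathbf E|F|)$, with absolute constants ([3]).

[T2] (Brascamp and Lieb, [4].) If moreover $\nabla^2\Phi$ is positive definite, and functions $F,R$ satisfy $|dF(v)|^2\le R\,\nabla^2\Phi(v,v)$ at each point and for all $v$, then $\operatorname{Var}F\le\mathbf ER$.

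[T3] (Chessboard estimate, [9], [2].) Let $\ell$ divide $L$. The lines $z_1\pm z_2\in\ell\mathbb Z$ cut $S$ into $4N/\ell^2$ closed square blocks. Let a law be reflection positive in these lines, and let $f_B\ge0$ depend on the block $B$. Then
$$\mathbf E\prod_Bf_B\le\prod_B(\mathbf Ef_B^*)^{\ell^2/4N},$$
where $f_B^*$ is the product of the reflected copies of $f_B$ in all the blocks.

These reflections preserve $I$ and $J$, and no edge crosses their lines. By the Markov property, [T3] applies to any nearest neighbour field that is invariant under them. For $\ell=1$, each block contains exactly one edge, and [T3] is a Hölder inequality of the type studied in [6].

## 4 An auxiliary field without atom

For $m>0$, let $\nu$ be the law on $(0,\infty)^S$ with density
$$\Xi_m^{-1}\exp\Big(-\sum_{ij}y_iy_j-\frac m2\sum_{j\in J}u_j^2\Big),\qquad u=\ln y .$$
In this section $\mathbf E$ refers to $\nu$ unless stated otherwise, and $H=\ln(1/m)$. All estimates are for $m\to0$, uniformly in $L\ge1/m$. We shall prove the following moment inequality. What matters in it is that $0.995<1$.

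**Proposition 3** *Let $r=1.001$. For all small enough $m$ and all $L\ge1/m$,*
$$(\mathbf Ey_0)^r\ge m^{0.995(r-1)}\,\mathbf Ey_0^r .$$

The law of $u$ is log-concave. Given $y_J$, the $y_i$ are independent exponential variables with rates $\lambda_i=\sum_{j\in\partial i}y_j$. The density of $u_J$ is
$$\Xi_m^{-1}\exp\Big(-V-\frac m2|u_J|^2\Big),\qquad V=\sum_i\ln\lambda_i-\sum_ju_j .$$
The function $V$ is convex and is unchanged when a constant is added to $u_J$. If $\omega_i=\max_{\partial i}u-\min_{\partial i}u$, then $V\ge\frac14\sum_i\omega_i$. We view $J$ as a square lattice with faces $\partial i$, and $I$ as its dual.

### 4.1 Exponential moments

**Lemma 2** *Uniformly in $\alpha\in[0.05,4]$, the law proportional to $\exp(-\alpha V-\frac m2|u_J|^2)$ satisfies*
$$\mathbf Eu_j=0,\qquad\mathbf E\omega_i\le C,\qquad\mathbf Eu_j^2\le Cm^{-1/2},\qquad\operatorname{Var}V\le(1+o(1))N/\alpha^2 .$$

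Proof: The sum of the $u_j$ is a centred Gaussian variable, so $\mathbf Eu_j=0$ by translation invariance. By [T1], $\alpha\mathbf EV\le\alpha N\ln4+N$. This bounds $\mathbf E\omega_i$, and then every moment of $\omega_i$ by [T1].

The mean of $u$ on a square of $k^2$ sites containing $j$ has variance at most $1/(mk^2)$, by [T2]. It differs from $u_j$ by at most $Ck$ in $L^2$. Taking $k=\lceil m^{-1/4}\rceil$ gives the third bound.

Lastly, [T2] gives $\operatorname{Var}(\frac m2|u_J|^2)\le m\mathbf E|u_J|^2=o(N)$, while $\operatorname{Var}(\alpha V+\frac m2|u_J|^2)\le N$ by [T1]. ∎

The next bound is a form of Gaussian domination. Define
$$G(s)=\big[\ln\Gamma(1+s)-\Gamma'(1)s\big]+\big[s-\ln(1+s)\big]=\tfrac12\big(1+\tfrac{\pi^2}6\big)s^2+O(|s|^3).$$
Both brackets are non negative.

**Lemma 3** *Let $s_{ij}\in[-0.95,3]$ satisfy $\sum_{j\in\partial i}s_{ij}=0$ for every $i$, and put $q_j=\frac14\sum_{i\in\partial j}s_{ij}$. For any real numbers $\tau_j$,*
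$$\ln\mathbf E\exp\sum_j(q_j+\tau_j)u_j\le\frac{1+o(1)}4\sum_{ij}G(s_{ij})+\frac1{2m}\sum_j\tau_j^2 .$$

Proof: Apply [T3] with $\ell=1$ to $f_{ij}=\exp\frac14\{s_{ij}(u_i+u_j)+\tau_ju_j\}$. Write $s=s_{ij}$, and let $\Xi(\alpha)$ be the normalizing constant of the law in Lemma 2. Integrating $y_I$ and translating $u_J$ by $\tau_j/m$, we get
$$\mathbf Ef_{ij}^*=\Gamma(1+s)^N\,\frac{\Xi(1+s)}{\Xi(1)}\,e^{N\tau_j^2/2m}.$$
Since $(\ln\Xi)''=\operatorname{Var}V$, Lemma 2 gives
$$N^{-1}\ln\mathbf Ef_{ij}^*\le\big(\Gamma'(1)-\mathbf EV/N\big)s+(1+o(1))G(s)+\tau_j^2/2m .$$
The linear terms cancel in the sum over the edges. ∎

Put $\Psi(t)=\ln\mathbf Ee^{tu_0}$. This function is convex, with $\Psi(0)=\Psi'(0)=0$.

Let $g$ be the potential kernel of the simple random walk on $\mathbb Z^2$ ([14], [17]). It is harmonic off the origin, with $g(z)=\frac2\pi\ln|z|+O(1)$ and increments $O(1/|z|)$. Its first values are
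$$g(0)=0,\qquad g(1,0)=1,\qquad g(1,1)=4/\pi,\qquad g(2,0)=4-8/\pi .$$
The maximum principle, applied to $g(z+(1,0))-g(z)$, shows that the increments of $g$ along edges not containing 0 are at most $3-8/\pi<0.46$ in absolute value.

Fix a smooth convex $\varphi$ with $\varphi(x)=-x$ for $x\le-1$ and $\varphi(x)=0$ for $x\ge1$. The function $U=\varphi(g-H/\pi)$ is supported within distance $Cm^{-1/2}$ of the origin, so we may regard it as a function on $S$. By Taylor's formula,
$$\sum_{z'\in\partial z}(U_z-U_{z'})=4\,\mathbf 1_{z=0}+O(m),$$
and the error vanishes unless $|z|$ is of order $m^{-1/2}$. With a summation by parts, we obtain
$$U_0=\frac H\pi,\qquad\sum_{ij}(U_j-U_i)^2=\frac{4H}\pi+O(1),\qquad\sum_{ij}|U_j-U_i|^3+m\sum_zU_z^2=O(1). \tag{3}$$

For $t\in[0,2]$ take $s_{ij}=t(U_j-U_i)$. At each $i$ where the sum is not zero, correct one edge by $O(m)$. These numbers lie in $[-0.95,3]$. They satisfy $q_j+\tau_j=t\mathbf 1_{j=0}$, where $\tau_j=O(m)$ vanishes unless $|j|$ is of order $m^{-1/2}$. Lemma 3 yields
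$$\Psi(t)\le\Big(\frac1{2\pi}+\frac\pi{12}\Big)t^2H+o(H),\qquad0\le t\le2 . \tag{4}$$
In particular $\mathbf E|u_0|=2\mathbf E(u_0)_+=O(H)$, and [T1] gives
$$\mathbf Eu_0^2\le CH^2 . \tag{5}$$

### 4.2 Tilted laws

The bound (4) alone does not give Proposition 3. We also need to control the increments of $\Psi'$ from both sides.

For $t\in[0,1.9]$, let $\mathbf E_t$ refer to the law $e^{tu_0-\Psi(t)}\nu$. Its relative entropy with respect to $\nu$ is $t\Psi'(t)-\Psi(t)$, which is $O(H)$ by (4) and convexity. The entropy inequality and Hölder's inequality give
$$\mathbf E_tF\le CH+\ln\mathbf Ee^F,\qquad\mathbf E_t|F|\le m^{-C}(\mathbf EF^{20})^{1/20}. \tag{6}$$
By Lemma 2 and the conditional law of $y_I$, we have $\mathbf E|u_z|\le Cm^{-1/4}$ at every site $z$. Then [T1] and the second part of (6) give
$$\nu(|u_z|>m^{-1/2})\le C\exp(-cm^{-1/4}),\qquad m\,\mathbf E_tu_z^2\le C . \tag{7}$$
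The estimates below are uniform in $t\in[0,1.9]$.

**Lemma 4** $\ \Psi''(t)\ge H/\pi-o(H)$.

Proof: The sum $\sum_{ij}y_iy_j=\sum_i\lambda_iy_i$ has the Gamma law with shape $N$. By [T3],
$$\mathbf E\exp\sum_{ij}k_{ij}y_iy_j\le\prod_{ij}(1-k_{ij})^{-1/4},\qquad 0\le k_{ij}<1 .$$
Fix $T$ and take $k_{ij}=T(U_j-U_i)^2$, leaving out the $O_T(1)$ edges where this exceeds $1/2$. On those edges we use $\mathbf E_ty_iy_j\le1$. By (3) and (6),
$$\mathbf E_t\sum_{ij}y_iy_j(U_j-U_i)^2\le H/\pi+CH/T+O_T(1).$$
The Cramér–Rao inequality, for the translation of $u$ by $U$ on $J$ and by $-U$ on $I$, reads
$$U_0^2\le\Psi''(t)\Big(\mathbf E_t\sum_{ij}y_iy_j(U_j-U_i)^2+m\sum_jU_j^2\Big).$$
We let $m\to0$ and then $T\to\infty$. ∎

**Lemma 5** *For each fixed site $i$, $\ \mathbf E_t\omega_i=o(H)$.*

Proof: Let $B_k$ be the square of $(2k+1)^2$ sites of $J$ centred at 0, with $k\le H^{1/4}$. Let $\Sigma_k$ be the sum of $\mathbf E_t\omega_i$ over the faces meeting $B_k$.

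We have $e^{\omega_i/8}\le\sum_{j,j'\in\partial i}(y_j/y_{j'})^{1/8}$. Expand the product of these bounds over the faces, and apply Lemma 3 with values $\pm1/2$. This gives $\mathbf E\exp(\frac18\sum\omega_i)\le e^{Ck^2}$, hence $\Sigma_k\le CH$ by (6).

With the numbers $s_{ij}$ and $\tau_j$ used for (4),
$$V-tu_0=\sum_iW_i-\sum_j\tau_ju_j,\qquad W_i=\ln\lambda_i-\sum_{j\in\partial i}\frac{1+s_{ij}}4u_j .$$
Here $\omega_i/80\le W_i\le\omega_i+\ln4$, and $\tau=0$ on $B_k$.

Condition on the values of $u_J$ outside $B_k$ and use $\mathbf E\Phi\le\min\Phi+|B_k|$. To bound the minimum, give all sites of $B_k$ the value of one fixed site of the surrounding ring. Only the $O(k)$ boundary faces then have a non zero oscillation. Each of these oscillations is at most the sum of the original $\omega_i$ over the boundary faces. Using (7) for the quadratic term, we find
$$\Sigma_k\le Ck^2+Ck(\Sigma_k-\Sigma_{k-1}).$$
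For fixed $k_0$, divide by $k$ and sum over $k_0<k\le H^{1/4}$. Since $\Sigma_k\ge\Sigma_{k_0}$, this gives $\Sigma_{k_0}=O(H/\ln H)$. ∎

Two adjacent sites $i,i'$ of the lattice $I$ have two common neighbours $j_1,j_2$ in $S$. For the ordered pair $(i,i')$, put $R_{ii'}=(y_{j_1}+y_{j_2})/\lambda_i$. Note that $1/R_{ii'}\le2e^{\omega_i}$.

**Lemma 6** *Let the numbers $c_{ii'}\ge0$ be bounded independently of $m$ and vanish beyond distance $O(m^{-1/2})$ from the origin. Put $\Lambda=\sum\ln(1+c_{ii'}/R_{ii'})$. Then, with an absolute constant $C$ and for small $m$,*
$$\mathbf E_t\Lambda\le18.4\sum c_{ii'}+CH .$$

Proof: Let $j_3,j_4$ be the other two neighbours of $i$. The diagram gives values of $10s$ on the edges of the $5\times5$ square of $S$ centred at $i$.

$$\begin{array}{ccccccccc}
\circ&-3&\bullet&7&\circ&-3&\bullet&0&\circ\\
3&&-4&&-4&&3&&0\\
\bullet&0&\circ&-7&j_2&-2&\circ&2&\bullet\\
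-3&&11&&-7&&-3&&-2\\
\circ&5&j_3&17&i&-7&j_1&-4&\circ\\
-2&&7&&-3&&-6&&6\\
\bullet&0&\circ&-4&j_4&8&\circ&-3&\bullet\\
2&&-3&&-1&&1&&-3\\
\circ&-2&\bullet&5&\circ&-4&\bullet&3&\circ
\end{array}$$

The values sum to 40 at $j_3$, to $-20$ at $j_1$ and at $j_2$, and to 0 at every other site. In Lemma 3 they therefore represent the monomial $y_{j_3}/\sqrt{y_{j_1}y_{j_2}}$. A reflected diagram represents $y_{j_4}/\sqrt{y_{j_1}y_{j_2}}$. Table 1 gives $\sum G(s)\le13.194$. So, for small $m$, a product of $k$ such monomials with disjoint squares has expectation at most $e^{3.3k}$.

| $10s$ | −7 | −6 | −4 | −3 | −2 | −1 | 1 | 2 | 3 | 5 | 6 | 7 | 8 | 11 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| edges | 3 | 1 | 5 | 8 | 4 | 1 | 1 | 2 | 3 | 2 | 1 | 2 | 1 | 1 | 1 |
| $10^3G(s)$ | 1196 | 767 | 279 | 145 | 60 | 15 | 13 | 48 | 103 | 263 | 364 | 478 | 603 | 1039 | 2123 |

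Table 1: The non zero entries of the diagram, with the values of $G$ rounded upwards.

Let $\mathcal G$ be the event that $|u_i|\le m^{-1/2}$ for all $i\in I$ within distance $1/m$ of the origin. Put $\lambda_j=\sum_{i\in\partial j}y_i$. Given $y_I$, the variables $\xi_j=\lambda_jy_j$ are independent, with densities proportional to
$$\exp\Big(-\xi+m\ln\lambda_j\ln\xi-\frac m2\ln^2\xi\Big).$$
On $\mathcal G$, $m\ln\lambda_j\to0$ uniformly over the sites concerned. These densities then converge uniformly to $e^{-\xi}$ in $L^1(\xi^{-1/2}d\xi)$.

For independent standard exponential variables and any $x>0$,
$$\mathbf E\frac1{x\xi_1+\xi_2/x}=\int_0^\infty\frac{dv}{(1+xv)(1+v/x)}\le1,\qquad\mathbf E(\xi_1\xi_2)^{-1/2}=\pi .$$
Since $x\xi_1+\xi_2/x\ge2\sqrt{\xi_1\xi_2}$, we deduce that, on $\mathcal G$,
$$\mathbf E\big[(y_{j_1}+y_{j_2})^{-1}\mid y_I\big]\le\big(\pi^{-1}+o(1)\big)\,\mathbf E\big[(y_{j_1}y_{j_2})^{-1/2}\mid y_I\big]. \tag{8}$$

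Split the pairs $(i,i')$ into a bounded number of families, each with disjoint $5\times5$ squares. In one family, write $1/R_{ii'}=1+(y_{j_3}+y_{j_4})/(y_{j_1}+y_{j_2})$, apply (8) and expand the product. As $1+2e^{3.3}/\pi<18.3$, we obtain
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\prod(1+c_{ii'}/R_{ii'})\Big]\le\prod(1+18.4\,c_{ii'}).$$
The first part of (6), applied to each family, gives the required bound for $\mathbf E_t[\mathbf 1_{\mathcal G}\Lambda]$. Each moment of $\Lambda$ under $\nu$ is at most a power of $1/m$. Hence $\mathbf E_t[\mathbf 1_{\mathcal G^c}\Lambda]=o(1)$, by (7) and the second part of (6). ∎

**Lemma 7** *For $0\le t\le t'\le1.9$, $\ \Psi'(t')-\Psi'(t)\le4.6\,(t'-t)H+o(H)$.*

Proof: We approximate $u_0$ by a function $F$ whose variance can be bounded by [T2].

*Construction of $F$.* Identify $I$ locally with $\mathbb Z^2$, placing a neighbour $i_0$ of the site 0 at the origin. Fix a Lipschitz function $\chi\ge0$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\theta_{ii'}=-\theta_{i'i}$ be the flux of the vector field $\chi(\sqrt m|z|_1)\,z/(4|z|_1^2)$ from the unit square centred at $i$ to the one centred at $i'$. By the divergence theorem,
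$$\sum_{i'}\theta_{ii'}=\mathbf 1_{i=i_0}-\rho_i,$$
where $\rho_i=O(m)$ is supported on $O(1/m)$ sites.

Let $\beta_{ik}$ be the larger of the two values $|\theta_{ii'}|$ in the coordinate direction $k$, and let $\beta_i=\beta_{i1}+\beta_{i2}$. For $i\ne i_0$ we have $\beta_i=\chi(\sqrt m|i|_1)/(4|i|_1)+O(|i|^{-2})$, so $\sum\beta_i^2=H/8+O(1)$.

Fix $T\ge1$, and put $c_{ii'}=T\beta_{ik}\beta_i$ for a pair in direction $k$. Then $\sum c_{ii'}=2T\sum\beta_i^2$, and Lemma 6 gives
$$\mathbf E_t\Lambda/T\le4.6H+CH/T+O(1). \tag{9}$$
Define
$$F=-\sum\theta_{ii'}\ln(R_{ii'}+c_{ii'})+\sum_i\rho_i\ln\lambda_i .$$
The ratios $R_{ii'}$ and $R_{i'i}$ have the same numerator. By antisymmetry of $\theta$,
$$\ln\lambda_{i_0}-F=\sum\theta_{ii'}\ln(1+c_{ii'}/R_{ii'}).$$
For fixed $k_0$, the terms with $|i|\le k_0$ have $L^1$ norm $o(H)$ under $\mathbf E_t$, by Lemma 5. The others contribute at most $C\mathbf E_t\Lambda/k_0$. Also $|u_0-\ln\lambda_{i_0}|\le\omega_{i_0}+\ln4$. Since $k_0$ is arbitrary,
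$$\mathbf E_t|u_0-F|=o(H). \tag{10}$$

*Variance of $F$.* For $v\in\mathbb R^J$, let $\sigma_i(v)^2$ be the variance of $v$ on $\partial i$ under the weights $y_j/\lambda_i$. The potential of the tilted law of $u_J$ has Hessian
$$\nabla^2\Phi(v,v)=\sum_i\sigma_i(v)^2+m|v|^2 .$$
The two pairs at $i$ in direction $k$ have ratios $R$ and $1-R$, and the same constant $c=T\beta_{ik}\beta_i$. The differential $dR(v)$ is the covariance of $v$ with an indicator, so $|dR(v)|\le\sqrt{R(1-R)}\,\sigma_i(v)$. Put
$$A_{ik}=\frac1{R+c}+\frac1{1-R+c}\le\frac1{R(1-R)} .$$
These two pairs contribute at most $\beta_{ik}\sqrt{A_{ik}}\,\sigma_i(v)$ to $|dF(v)|$. Since $c/(R+c)\le\ln(1+c/R)$,
$$\sum_i\Big(\sum_k\beta_{ik}\sqrt{A_{ik}}\Big)^2\le\sum_{i,k}\beta_i\beta_{ik}A_{ik}\le\Lambda/T .$$
The last sum in $F$ contributes at most $C\sqrt m|v|$. Thus $|dF(v)|^2\le(\Lambda/T+C)\nabla^2\Phi(v,v)$, and by [T2] the right side of (9) bounds $\operatorname{Var}_tF$.

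*Conclusion.* We have
$$\frac d{dt}\mathbf E_tF=\operatorname{Cov}_t(F,u_0)\le\tfrac12\operatorname{Var}_tF+\tfrac12\Psi''(t).$$
Integrating, and using (10) with $\Psi'(t)=\mathbf E_tu_0$, we get
$$\Psi'(t')-\Psi'(t)\le(4.6+C/T)(t'-t)H+o(H).$$
The constant $T$ is arbitrary, which proves the lemma. ∎

### 4.3 Proof of Proposition 3

We must show that $\Psi(r)-r\Psi(1)\le0.995(r-1)H$. Suppose that this fails along a sequence $m\to0$, $L\ge1/m$. By Lemma 7 and monotonicity, $\Psi'/H$ converges uniformly on $[0,1.9]$ along a subsequence. Write the limit of $\Psi/H$ as
$$\psi(t)=\frac{t^2}{2\pi}+f(t).$$
Then $f(0)=f'(0)=0$. By Lemmas 4 and 7, $f'$ is non decreasing and Lipschitz with constant $4.6-1/\pi<4.3$. By (4), $f(1.8)\le0.27\pi$.

Put $v=f'(1)$. The Lipschitz bound gives $f(1)\ge v^2/8.6$, and convexity then gives
$$v^2/8.6+0.8v\le0.27\pi .$$
Hence $0\le v<0.934$, and
$$\psi'(1)-\psi(1)\le v-\frac{v^2}{8.6}+\frac1{2\pi}<0.992 .$$
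Finally,
$$\frac{\psi(r)-r\psi(1)}{r-1}\le\psi'(1)-\psi(1)+2.3(r-1)<0.995,$$
which is a contradiction. ∎

## 5 Application to the dynamics

We fix $\kappa>1$ and return to the field $\mu$ of (2).

### 5.1 Occurrence of large values

**Lemma 8** *There exists $\sigma=\sigma(\kappa)>0$ such that, for all small enough $w$ and all $L\ge L_0(\kappa,w)$,*
$$\mu\big(y_z\le\sigma/w\ \text{ for all }z\in S\big)\le e^{-\sigma N}.$$

Proof: We first bound $Z$ from below. Discard the atoms on $J$, integrate $y_I$, and replace $y_j$ by $\zeta y_j/w$, with $\zeta>0$. As $b/w=4/\kappa$ and $\sum_i\lambda_i=4\sum_jy_j$,
$$Z\ge\int\prod_i\Big(\zeta+\frac1{\lambda_i+bw/\zeta}\Big)e^{-\zeta\lambda_i/\kappa}\,dy_J\ \ge\ \Xi_m\,\mathbf E_\nu\prod_i\frac{(1+\zeta\lambda_i)e^{-\zeta\lambda_i/\kappa}}{1+bw/(\zeta\lambda_i)} .$$
Put $\vartheta=1-1/\kappa>0$. Since $\ln(1+x)\ge x-x^r$ for $x\ge0$,
$$\mathbf E_\nu\big[\ln(1+\zeta\lambda_i)-\zeta\lambda_i/\kappa\big]\ge4\vartheta\zeta\,\mathbf E_\nu y_0-(4\zeta)^r\mathbf E_\nu y_0^r .$$
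Choose $(4\zeta)^{r-1}=\vartheta\mathbf E_\nu y_0/(2\mathbf E_\nu y_0^r)$. By Proposition 3, the right side is at least $c_\kappa m^{0.995}$, with $c_\kappa=(\vartheta/2)^{r/(r-1)}$.

For fixed $m$, (4) bounds $\zeta$ from below uniformly in $L$. By (5), $\mathbf E_\nu\ln(1+bw/(\zeta\lambda_i))$ then tends to 0 with $w$, uniformly in $L\ge1/m$. Jensen's inequality gives
$$\ln Z\ge\ln\Xi_m+N\big(c_\kappa m^{0.995}-o_{w\to0}(1)\big). \tag{11}$$

We now bound the weight of the event. Let $K=\sigma/w\ge1$, where $\sigma$ is chosen below. Drop the factors $e^{-by_z}$. When all values are at most $K$, the rate $\lambda$ at any site is at most $4K$, so
$$\int_0^Ke^{-\lambda y}dy\ge\frac1{5K}=\frac w{5\sigma}.$$
Removing the atoms one site at a time thus costs a factor of at most $(1+5\sigma)^{2N}$. The weight is at most $e^{10\sigma N}Z_K$, where
$$Z_K=\int_{[0,K]^S}\exp\Big(-\sum_{ij}y_iy_j\Big)dy .$$

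Under the law normalized by $Z_K$, each $y_j$ has a density at most $5K$, so $\ln^2y_j$ has mean at most $C_K$. By Jensen's inequality, $\ln Z_K\le\ln\Xi_{1/L}+C_KN/L$. Moreover $\frac d{dm}\ln\Xi_m=-\frac N2\mathbf E_\nu u_0^2$. Integrating (5) from $1/L$ to $m$ gives
$$\ln Z_K\le\ln\Xi_m+N\big(Cm\ln^2(1/m)+C_K/L\big). \tag{12}$$

Fix $m$ so small that $c_\kappa m^{0.995}-Cm\ln^2(1/m)$ is positive, and call this number $13\sigma$. Then take $w$ small and $L$ large, so that the error in (11) and the term $C_K/L$ are each at most $\sigma$. Comparing (11) and (12) proves the lemma. ∎

### 5.2 Rough edges

Assume $w\le1$ and put $\bar y=y+w$. For $\eta\in(0,1)$, we call an edge $ij$ *rough* if $\bar y_i\bar y_j\notin[\eta,1/\eta]$.

**Lemma 9** *Any $k$ given edges are all rough with $\mu$-probability at most $p_\eta^k$, where*
$$p_\eta=e\,\eta^{1/4}+\sqrt2\,\exp\Big(-\frac{1/\eta-1}{2\kappa}\Big).$$

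Proof: The contribution of an edge to $\mathcal E$ lies between $(\bar y_i\bar y_j-1)/\kappa$ and $\bar y_i\bar y_j$, and is non negative.

The measure $w\delta_0+dy$ is the image of Lebesgue measure on $(0,\infty)$ under $y=(x-w)_+$, and then $\bar y=\max(x,w)$. Let $A$ be the set of $x$ for which $\bar y_i\bar y_j<\eta$ on every edge. On $\eta^{-1/2}A$ we have $\mathcal E\le4N$. So $Z\ge e^{-4N}\eta^{-N}\mathrm{Leb}(A)$, and
$$\mu(A)\le(e\,\eta^{1/4})^{4N}.$$

Next, $\mathcal E(y/2)\le\mathcal E(y)/2$, so a change of variables gives $\int e^{\mathcal E/2}d\mu\le2^{2N}$. By Markov's inequality, the event that $\bar y_i\bar y_j>1/\eta$ on every edge has probability at most $2^{2N}\exp(-2N(1/\eta-1)/\kappa)$.

We split each rough edge into these two cases and apply [T3] with $\ell=1$. ∎

### 5.3 Proof of Proposition 2

Choose an odd $\ell\ge3$ with $e^{-\sigma\ell^2/4}\le2^{-10}$, and then $\eta$ with $\ell^2p_\eta\le2^{-10}$. Take $w\le1$ small enough for Lemma 8 and such that
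$$\ln(\sigma/w)>2\ell\ln(1/\eta). \tag{13}$$
These restrictions on $w$ define $\rho_\kappa$. Let $L$ be a large multiple of $\ell$.

**Good blocks.** A block of side $\ell$ contains $\ell^2$ edges. We call it *bad* if all its values are at most $\sigma/w$, or if it contains a rough edge. Otherwise it is *good*.

By Lemma 8 and [T3], $k$ given blocks all have the first defect with probability at most $2^{-10k}$. By Lemma 9 the same holds for the second defect. Among $k$ bad blocks at least half share a defect. Hence $k$ given blocks are all bad with probability at most $2^k2^{-5k}=16^{-k}$.

Put $\phi_j=\ln\bar y_j$ on $J$ and $\phi_i=-\ln\bar y_i$ on $I$. In a good block, $|\phi|>\ln(\sigma/w)$ at some site, and $\phi$ varies by at most $\ln(1/\eta)$ along each edge. Any two sites of the block are joined inside it by at most $2\ell$ edges. By (13), $\phi$ has a constant sign on a good block. Good blocks with a common side share a site, and so have the same sign.

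**The two phases.** We use crossing events, in the spirit of [16]. Let $M=2L/\ell-1$, and consider the array of $M\times M$ blocks centred at the block $0\le z_1\pm z_2\le\ell$. Let $\Omega_+$ (resp. $\Omega_-$) be the event that positive (resp. negative) good blocks cross this array in both directions, by paths of blocks with common sides.

Crossings in the two directions always meet, so $\Omega_+$ and $\Omega_-$ are disjoint. If neither occurs, there is no good crossing in one of the directions. By planar duality, there is then a path of $M$ distinct bad blocks, adjacent by sides or corners, starting from one of two given sides of the array. Therefore
$$1-\mu(\Omega_+\cup\Omega_-)\le2M\,8^M16^{-M}=:\epsilon_L .$$
The symmetry $z\mapsto(\ell,0)-z$ preserves $\mu$ and the array. It exchanges $I$ and $J$ because $\ell$ is odd. Hence $\mu(\Omega_+)=\mu(\Omega_-)$.

**Persistence of the phase.** Let $A_J$ be the event that the array is crossed in both directions by blocks in which $\phi>0$ at every site of $J$. Define $A_I$ in the same way. Each of these events depends on one class only, contains $\Omega_+$ and is disjoint from $\Omega_-$. Thus
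$$\mu(A_I\,\triangle\,A_J)\le\epsilon_L,\qquad|\Pi(A_I)-\tfrac12|\le\epsilon_L,\qquad|\Pi(A_J)-\tfrac12|\le\epsilon_L .$$

Put $A_t=A_J$ for even $t$ and $A_t=A_I$ for odd $t$. By section 3.2, the stationary chain satisfies
$$\mathbf P\big(X(t)\in A_t,\ X(t+1)\notin A_{t+1}\big)\le\epsilon_L .$$
For large $L$ we have $\Pi(A_J)\ge1/3$. The chain started from $\Pi(\cdot\mid A_J)$ then lies in $A_t$ at time $t$ with probability at least $1-3t\epsilon_L$. It follows that $d(t)\ge\frac12-4t\epsilon_L$ for $t\ge1$. Since $4\epsilon_L=8M2^{-M}\le e^{-L/\ell}$ for large $L$, Proposition 2 is proved. ∎
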